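# NOISE AMPLIFICATION IN POSITIVE SUPER-RESOLUTION FOR EVERY CHOICE OF FREQUENCIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Positivity alone identifies $k$ point sources on a grid of $N$ points from $2k+1$ low-frequency Fourier samples. Without a separation condition, however, the worst-case noise amplification grows like $N^{2k}$. We ask how much of this can be avoided by choosing other frequencies, with no limit on bandwidth. For every symmetric set of at most $n$ frequencies, where $n\geq 2k+1$, we prove that the Modulus of Continuity (MC) between $k$-sparse non-negative signals and all non-negative signals is at least $c(k,n)N^{k^3/(6n^2)}$. The frequencies may depend on $N$, and the constant $c(k,n)>0$ is not explicit. We also give frequency sets whose exponent is at most $8k^2/n$. Hence, when $n=O(k)$, the best possible exponent as $N\to\infty$ is $\Theta(k)$, the same order as for a low-pass filter. The proof rests on a converse to Carathéodory's uniqueness theorem: a small frequency set on which positivity suffices must have arithmetic structure.

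***Index Terms*—** Super-resolution, Modulus of Continuity, Positive Constraints, Sparse Arrays, Converse Bounds.

## 1. INTRODUCTION

In microscopy, astronomy and array processing, one recovers non-negative point sources from a few Fourier samples. Non-negativity can replace a sparsity penalty in these problems. By a theorem going back to Carathéodory, the $2k+1$ lowest frequencies determine a $k$-sparse non-negative signal among all non-negative signals [1, 2].

The effect of noise was studied by Donoho [3] through the Modulus of Continuity, and later for convex programs [4, 5]. Qiao and Pal [6] analyzed an asymmetric MC, in which the true signal is structured and the estimate is only required to be non-negative. It controls every algorithm that returns a non-negative fit to the data, and they bounded it for low-pass measurements of well-separated sources. Without separation, the noise amplification for low-pass data is a power of the super-resolution factor, with exponent proportional to the number of clustered sources [5, 7, 8, 9].

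These converse results use the narrow band: nearby sources have nearly equal measurements. A designer who can choose the frequencies may hope to escape them. Sparse arrays [10] and structured samplers [11] offer such a choice. Random frequencies do give stable recovery once their number $n$ exceeds $k$ times a power of $\log N$ [12, 13]. For fewer samples, the only lower bounds we know that cover all frequency sets come from packing [14] or from pigeonhole arguments. They give exponents of order $k/n$. They therefore leave open whether $n=O(k)$ well-chosen frequencies can achieve an exponent independent of $k$.

In this paper, we show that they cannot. For fixed $k$ and $n\geq 2k+1$, and with no separation condition, the optimal growth exponent of the asymmetric MC as $N\to\infty$ lies between
$$\frac{k^3}{6n^2}\qquad\text{and}\qquad\frac{8k^2}{n}.$$
The two bounds have the same order when $n=O(k)$. In general they differ by a factor of order $n/k$, which we do not remove.

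The lower bound is the main result. We first show that if positivity identifies $k$ sources from few frequencies, then many of those frequencies are rational combinations of a few generators. On a suitable arithmetic progression of grid points, these frequencies alias into a narrow band and lose most of their information. The argument then applies again to what is left, until the frequencies are exhausted.

## 2. PROBLEM FORMULATION

Let $\mathbb T=\mathbb R/\mathbb Z$, $e(u)=e^{2\pi\mathrm i u}$ and $I_N=\{0,\dots,N-1\}$. Write $|u|_{\mathbb T}$ for the distance from $u$ to the nearest integer. Throughout, $k\geq1$ and $n\geq 2k+1$.

A *frequency set* is a non-empty set $\Omega\subset\mathbb T$ with $\Omega=-\Omega$ and $|\Omega|\leq n$. Symmetry is natural because the signals are real. We observe
$$\mathbf y=\mathbf Q_\Omega\mathbf x^\star+\mathbf w,\qquad [\mathbf Q_\Omega]_{\omega,l}=\frac{e(-\omega l)}{\sqrt{|\Omega|}}\quad(\omega\in\Omega,\ l\in I_N).\tag{1}$$
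Here $\mathbf x^\star$ belongs to the set $\Sigma_k^+$ of non-negative vectors with at most $k$ non-zero entries.

The columns of $\mathbf Q_\Omega$ have unit norm. For odd $n$, the model of [6] corresponds to $\Omega_{\rm low}=\{j/N:|j|\leq (n-1)/2\}$. That paper normalizes the operator as an orthogonal projection, which multiplies the MC by $\sqrt{N/n}$.

We address the following question.

**(Q):** How small can the noise amplification of positivity-constrained estimation be made, if $\Omega$ is chosen freely with knowledge of $k$ and $N$?

### 2.1. Modulus of Continuity and Known Bounds

**Definition 1.** *The modulus of continuity of $\Omega$, and its optimal value, are*
$$MC_k(\Omega,N)=\sup_{\substack{\mathbf x^\star\in\Sigma_k^+,\ \mathbf x^\#\geq\mathbf 0\\ \mathbf x^\#\neq\mathbf x^\star}}\frac{\|\mathbf x^\#-\mathbf x^\star\|_2}{\|\mathbf Q_\Omega(\mathbf x^\#-\mathbf x^\star)\|_2},\qquad MC^*(k,n,N)=\inf_{\Omega}MC_k(\Omega,N).$$

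The differences $\mathbf h=\mathbf x^\#-\mathbf x^\star$ are exactly the vectors with at most $k$ negative entries. The modulus is at least $1$ and may be infinite. If $\|\mathbf w\|_2\leq\sigma$, every non-negative estimate with residual at most $\sigma$ has error at most $2\sigma MC_k(\Omega,N)$ [6].

**Remark 2.1.** The orthant $\mathbb R^N_+$ is the convex hull of $\Sigma_k^+$. A lower bound on $MC_k$ therefore persists if the orthant is replaced by any other convex set containing $\Sigma_k^+$.

We use the standard description of stability by dual certificates. An *$\Omega$-polynomial* is a real-valued function $f(l)=\sum_{\omega\in\Omega}c_\omega e(\omega l)$ on $\mathbb Z$.

**Lemma 1.** *(a) Suppose $MC_k(\Omega,N)\leq K$. For every $S\subset I_N$ with $|S|\leq k$ and every $l_0\in I_N\setminus S$, there is an $\Omega$-polynomial with*
$$\|\mathbf c\|_1\leq K,\qquad f=0\text{ on }S,\qquad f\geq0\text{ on }I_N,\qquad f(l_0)\geq1.$$

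*(b) Suppose $0\in\Omega$ and $0<\mu\leq1$. Suppose every such $S$ admits an $\Omega$-polynomial with $\|\mathbf c\|_1\leq1$, $f=0$ on $S$ and $f\geq\mu$ on $I_N\setminus S$. Then $MC_k(\Omega,N)\leq3\sqrt n/\mu$.*

*Proof.* (a) On the convex cone of vectors that are non-negative off $S$, we have $h_{l_0}\leq K\|\mathbf Q_\Omega\mathbf h\|_2$. Apply the minimax theorem on the intersection of this cone with the unit ball. It gives $\mathbf u$ with $\|\mathbf u\|_2\leq K$ and $h_{l_0}\leq\operatorname{Re}(\mathbf u^H\mathbf Q_\Omega\mathbf h)$ on the whole cone. Take $f=\operatorname{Re}(\mathbf Q_\Omega^H\mathbf u)$. Testing the inequality on coordinate vectors, with both signs on $S$, gives the conditions on the values of $f$. Also $\|\mathbf c\|_1\leq\|\mathbf u\|_1/\sqrt{|\Omega|}\leq K$.

(b) Let $S$ index the negative entries of $\mathbf h$, and let $\mathbf h_+$ be its positive part. Then
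$$\mu\|\mathbf h_+\|_1\leq\sum_lf(l)h_l\leq\sqrt n\,\|\mathbf Q_\Omega\mathbf h\|_2 .$$
Conclude from $\|\mathbf h\|_1=2\|\mathbf h_+\|_1-\sum_lh_l$ and $|\sum_lh_l|\leq\sqrt n\|\mathbf Q_\Omega\mathbf h\|_2$. $\square$

We also use Dirichlet's approximation theorem. For $u_1,\dots,u_s\in\mathbb T$ and an integer $b\geq1$, it gives an integer $1\leq\theta\leq b^s$ with $|\theta u_j|_{\mathbb T}\leq1/b$ for all $j$.

The next lemma records what the usual finite-difference argument [3, 5] gives.

**Lemma 2.** *Fix $k$ and $n$. With constants depending only on $k$ and $n$:*

*(a) $MC_k(\Omega_{\rm low},N)\asymp N^{2k}$ for odd $n$ and $N\geq n$;*

*(b) $MC^*(k,n,N)\gtrsim N^{2k/n}$.*

*Proof.* We may assume $N>2k$. Place the values $(-1)^j\binom{2k}{j}$ at the points $j\theta$, $0\leq j\leq 2k$. The resulting vector $\mathbf h$ has $k$ negative entries, and
$$\|\mathbf Q_\Omega\mathbf h\|_2\leq\max_{\omega\in\Omega}\,(2\pi|\theta\omega|_{\mathbb T})^{2k}.$$
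Taking $\theta=1$ proves the lower bound in (a). Dirichlet's theorem with $b=\lfloor((N-1)/2k)^{1/n}\rfloor$ proves (b). For the upper bound in (a), apply Lemma 1(b) to $f(l)=\prod_{s\in S}\sin^2(\pi(l-s)/N)$ with $\mu=(2/N)^{2k}$. $\square$

## 3. NEW BOUNDS ON THE MODULUS OF CONTINUITY FOR ARBITRARY FREQUENCIES AND APPLICATIONS

### 3.1. Positivity Forces Arithmetic Structure

A smooth non-negative function has zero gradient at its interior zeros. Each zero is therefore a strong constraint on a function of many variables. This is the count behind the dimension bound for neighborly embeddings in [15].

We need a version that also identifies the structure of the exponents. Its proof uses the stationarity argument from the theory of secant varieties [16, 17].

**Lemma 3.** *Let $A\subset\mathbb Z^d$ with $|A|\leq4k^2/25$. Suppose that for any $k$ points of $(\mathbb C^*)^d$, some non-zero Laurent polynomial with exponents in $A$ vanishes, together with its gradient, at those points. Then there is a non-empty $B\subset A$ with*
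$$|B|\geq\tfrac{4k}{5}\,(\dim\operatorname{aff}B+1).$$

*Proof.* Put $\tilde a=(1,a)$. For a point $x$ and a tuple $S$ of points, define
$$J_x\mathbf c=\sum_{a\in A}c_ax^a\tilde a\quad(\mathbf c\in\mathbb C^A),\qquad W_S=\bigcap_{x\in S}\ker J_x .$$
Thus $J_x\mathbf c=0$ says that the polynomial with coefficients $\mathbf c$ and its gradient vanish at $x$.

Let $d_j$ be the minimum of $\dim W_S$ over tuples of length $j$. Call a tuple *generic* if each of its subtuples attains the corresponding minimum. Generic tuples of a given length form a non-empty Zariski-open set.

The map $c_a\mapsto c_ax^a$ sends $W_S$ onto $W_{x^{-1}S}$. Hence genericity is preserved when all points are multiplied by a common point, and
$$J_x(W_S)=J_{\mathbf 1}(W_{x^{-1}S}).\tag{2}$$

Set $\delta_j=d_j-d_{j+1}$. For generic $(S,x)$ with $S$ of length $j$, we have $\delta_j=\dim J_x(W_S)$. Enlarging $S$ shrinks $W_S$, so $\delta_j$ is non-increasing. Consequently
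$$|A|=d_0\geq(j+1)\delta_j.\tag{3}$$
By hypothesis $d_k\geq1$. A non-zero polynomial does not vanish at a generic point, so $\delta_k\geq1$.

Let $j_0=\lceil4k/5\rceil-1$. If $\delta_{j_0}>\dots>\delta_k$, then $\delta_{j_0}>k/5$, and (3) gives $|A|>4k^2/25$. This is excluded. So there is a $j$ with
$$j+1\geq4k/5,\qquad\delta_j=\delta_{j+1}\geq1 .$$

Take a generic tuple $(S,S',\mathbf 1)$ with $S,S'$ of length $j$. Since $\delta_j=\delta_{j+1}$, adding a point of $S'$ to $S$ does not change $J_{\mathbf 1}(W_S)$. Neither does then deleting an original point of $S$. Exchanging the points one at a time gives
$$J_{\mathbf 1}(W_S)=J_{\mathbf 1}(W_{S'})=:U,\qquad\dim U=\delta_j .$$
With $S'$ fixed, this holds for all $S$ in a non-empty Zariski-open set $\mathcal O$.

Fix $S\in\mathcal O$ and $\mathbf c\in W_S$. By (2), $\sum_ac_ax^a\tilde a\in U$ for all $x$ in a non-empty open set. Distinct monomials are linearly independent there, so $c_a\tilde a\in U$ for every $a$. Thus every element of $W_S$ is supported on
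$$B=\{a\in A:\tilde a\in U\}.$$

It follows that replacing $A$ by $B$ does not change $W_S$ for $S\in\mathcal O$, and so does not change $\delta_j$. Inequality (3), applied to $B$, gives $|B|\geq(j+1)\delta_j$. Finally, $\dim\operatorname{aff}B+1\leq\dim U=\delta_j$. $\square$

Frequencies will collide in our limits, so it is convenient to describe them by a recurrence. Let $\tau$ be the shift, $(\tau g)(j)=g(j+1)$.

**Definition 2.** *A monic polynomial $\Pi$ is $k$-positive if, for every $S\subset\mathbb Z_{\geq0}$ with $|S|\leq k$, there is a non-zero sequence $g:\mathbb Z_{\geq0}\to[0,\infty)$ with $g=0$ on $S$ and $\Pi(\tau)g=0$.*

**Remark 3.1.** A limit of $k$-positive polynomials of the same degree $m$ is $k$-positive. To see this, normalize the sequences by $\max_{j<m}g(j)=1$ and pass to a convergent subsequence of initial values. The recurrence then gives convergence at every $j$.

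**Theorem 1.** *Let the integer multiples of $\beta\in\mathbb T^d$ be dense, where $d\geq0$. Let $A_0\subset\mathbb Z^d$ carry integer multiplicities $m(a)\geq1$ with sum at most $4k^2/25$. Suppose that*
$$\Pi(z)=\prod_{a\in A_0}\big(z-e(a\cdot\beta)\big)^{m(a)}$$
*is $k$-positive. Then some affine subspace $\mathcal F$ spanned by points of $A_0$ satisfies*
$$\sum_{a\in A_0\cap\mathcal F}m(a)\geq\tfrac{4k}{5}\,(\dim\mathcal F+1).\tag{4}$$

*Proof.* Let $\mathcal V$ be the space of functions
$$F(t,x)=\sum_{a\in A_0}\ \sum_{0\leq s<m(a)}c_{s,a}\,t^s e(a\cdot x)$$
on $[0,1]\times\mathbb T^d$. The numbers $e(a\cdot\beta)$ are distinct. So for each integer $M\geq1$, every solution of $\Pi(\tau)g=0$ has the form $g(j)=F(j/M,j\beta)$ with $F\in\mathcal V$.

For each $\eta>0$, every sufficiently long run of consecutive multiples of $\beta$ is $\eta$-dense in $\mathbb T^d$. Hence the sets $X_M=\{(j/M,j\beta):0\leq j\leq M\}$ become dense in $[0,1]\times\mathbb T^d$ as $M\to\infty$.

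Fix $k$ points of $(0,1)\times\mathbb T^d$ and approximate them by points of $X_M$. By $k$-positivity, some $F_M\in\mathcal V$ with unit coefficient vector is non-negative on $X_M$ and vanishes at the approximating points. A subsequence converges uniformly to a non-zero $F\in\mathcal V$. This limit is non-negative everywhere and vanishes at the $k$ given points. Its gradient therefore vanishes there too.

In the variables $(t,e(x_1),\dots,e(x_d))$, the space $\mathcal V$ consists of the Laurent polynomials with exponents in
$$A=\{(s,a):a\in A_0,\ 0\leq s<m(a)\}.$$
The existence of a non-zero such polynomial vanishing with its gradient at $k$ points is a Zariski-closed condition on the points. The image of $(0,1)\times\mathbb T^d$ is Zariski dense in $(\mathbb C^*)^{d+1}$. So Lemma 3 applies and gives a set $B\subset A$.

Let $\mathcal F$ be the affine hull of the projection of $B$ to $\mathbb Z^d$. Then $\dim\mathcal F\leq\dim\operatorname{aff}B$, and the left side of (4) is at least $|B|$. $\square$

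This already gives a converse to Carathéodory's theorem for noiseless data.

**Corollary 1.** *Let $|\Omega|\leq4k^2/25$, and suppose $MC_k(\Omega,N)<\infty$ for every $N$. Then, for some $\rho\geq0$ and real numbers $b_0,\dots,b_\rho$, at least $\frac{4k}5(\rho+1)$ elements of $\Omega$ lie in*
$$b_0+\mathbb Q+\mathbb Qb_1+\dots+\mathbb Qb_\rho .$$

*Proof.* List $\Omega$ as a vector $\boldsymbol\omega=(\omega_r)$. For some integer $D\geq1$, the multiples of $D\boldsymbol\omega$ are dense in a subtorus. Hence $D\omega_r=a_r\cdot\beta$, with $a_r\in\mathbb Z^d$ and $\beta$ as in Theorem 1.

Given $S$, pick $j_0\notin S$ and apply Lemma 1(a) to $DS$ and $l_0=Dj_0$. Normalize the sequences $j\mapsto f(Dj)$ as in Remark 3.1 and let $N\to\infty$. This shows that $\prod_r(z-e(D\omega_r))$ is $k$-positive.

Let $a_{r_0},\dots,a_{r_\rho}$ be an affine basis of the subspace given by Theorem 1. Take $b_0=\omega_{r_0}$ and $b_j=\omega_{r_j}-\omega_{r_0}$. $\square$

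### 3.2. A Lower Bound for Every Frequency Set

When $\Omega$ varies with $N$, its frequencies need only satisfy approximate relations, and these can differ from one scale to the next. Our main result deals with this by applying Theorem 1 repeatedly.

**Theorem 2.** *For all $k\geq1$ and $n\geq2k+1$ there is $c(k,n)>0$ such that*
$$MC_k(\Omega,N)\geq c(k,n)\,N^{\gamma},\qquad\gamma=\frac{k^3}{6n^2},\tag{5}$$
*for every $N$ and every symmetric frequency set $\Omega$ with $|\Omega|\leq n$.*

*Proof.* If $k^2\leq12n$, then $\gamma\leq2k/n$ and Lemma 2(b) suffices. So assume $n<k^2/12$. Then $k>24$. Put
$$p=\lfloor2k/5\rfloor\geq k/3,\qquad\alpha=\frac{k^2}{2n^2},\qquad\varepsilon=N^{-\alpha}.$$

Suppose (5) fails. Then there is a sequence of pairs $(\Omega_\nu,N_\nu)$ whose moduli $K_\nu$ satisfy $K_\nu N_\nu^{-\gamma}\to0$. Since $K_\nu\geq1$, we have $N_\nu\to\infty$. Since $p\alpha\geq\gamma$,
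$$K_\nu\,\varepsilon_\nu^{\,p}\to0.\tag{6}$$
List $\Omega_\nu$ as a vector $\boldsymbol\omega_\nu\in\mathbb T^n$, with repetitions if necessary.

To avoid repeated passage to subsequences, fix a free ultrafilter on the indices $\nu$. All limits are taken along it. Inequalities, $O(\cdot)$ bounds and the word "non-zero" refer to all $\nu$ in some member of the ultrafilter. We suppress the index $\nu$.

**Step 1: the construction.** We build finite sets $\emptyset=R_1\subset R_2\subset\cdots$ in $\mathbb Z^n$. Given $R_i$, let $\mathcal B_i$ be the additive group of integer sequences $\theta=(\theta_\nu)$ with
$$|\theta|=O(N\varepsilon^i),\qquad|\theta\,\lambda\cdot\boldsymbol\omega|_{\mathbb T}=O(\varepsilon^i)\quad\text{for all }\lambda\in R_i.\tag{7}$$
These are asymptotic versions of Bohr sets [18], and $\mathcal B_{i+1}\subset\mathcal B_i$. Their elements will be the steps of arithmetic progressions in the grid.

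The limits $\lim\theta\boldsymbol\omega$, for $\theta\in\mathcal B_i$, form a subgroup $H_i$ of $\mathbb T^n$. Let $G_i$ be the identity component of its closure. It is a torus, and it has finite index in that closure.

Call two indices $r,r'\in\{1,\dots,n\}$ *equivalent at stage $i$* if there is an integer $D\geq1$ such that
$$|D\theta(\omega_r-\omega_{r'})|_{\mathbb T}=O(\varepsilon)\quad\text{for every }\theta\in\mathcal B_i.\tag{8}$$
This is an equivalence relation, and one $D$ works for all equivalent pairs. Classes can only merge as $i$ increases. Define
$$\Phi_i=\sum_{\text{classes }C\text{ at stage }i}\min(p,|C|).$$

We will construct the sets $R_i$ so that, for every $i\geq1$,
$$\Phi_i+\tfrac{2k}5\,\big(i-1+2|R_i|\big)\leq n.\tag{9}$$
This is impossible for large $i$, which gives the desired contradiction. Inequality (9) holds for $i=1$. Assume it holds at stage $i$.

**Step 2: $\mathcal B_i$ has a non-zero element.** By (9) and $n\geq2k$,
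$$i+2(|R_i|+1)\leq\frac{5n}{2k}+3\leq\frac{4n}k .$$
The arithmetic-geometric mean inequality gives $i(|R_i|+1)\leq2n^2/k^2=1/\alpha$. Equivalently, $\varepsilon^{-i|R_i|}\leq N\varepsilon^i$.

Apply Dirichlet's theorem to the numbers $\lambda\cdot\boldsymbol\omega$, $\lambda\in R_i$, with $b=\lceil\varepsilon^{-i}\rceil$. It gives $1\leq\theta=O(\varepsilon^{-i|R_i|})$ satisfying (7).

**Step 3: each class counts for at most $p$ frequencies.** Let $D$ be as in (8). Every $\xi$ in the closure of $DH_i$ has a constant coordinate $\xi_C$ on each class $C$. We claim that
$$\Pi_\xi(z)=\prod_C\big(z-e(\xi_C)\big)^{\min(p,|C|)}$$
is $k$-positive for every such $\xi$.

First let $\xi=\lim\theta\boldsymbol\omega$ with $\theta\in D\mathcal B_i$ non-zero. The polynomials $\Pi_\xi$ and $\Pi_{-\xi}$ annihilate the same real sequences, so we may assume $\theta>0$.

Fix $S\subset\mathbb Z_{\geq0}$ with $|S|\leq k$, and fix $j_0\in\mathbb Z_{\geq0}\setminus S$. By (7), $\theta=o(N)$, so $\theta j\in I_N$ for each fixed $j\geq0$. Apply Lemma 1(a) to $\theta S$ and $l_0=\theta j_0$. It yields sequences
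$$g(j)=\sum_{r=1}^nc_r\,e(j\theta\omega_r),\qquad\|\mathbf c\|_1\leq K,$$
that vanish on $S$, are non-negative at each fixed $j\geq0$, and satisfy $g(j_0)\geq1$.

In each class $C$ with $|C|>p$, choose an index $r_C$. For $r\in C$, write $\theta\omega_r=\theta\omega_{r_C}+\eta_r$ modulo $1$, where $\eta_r=O(\varepsilon)$ by (8). Replace $e(j\eta_r)$ by its Taylor polynomial of degree $p-1$ in $j$. Call the resulting sequence $\tilde g$. By (6),
$$\tilde g(j)-g(j)=O(K\varepsilon^p)\to0\quad\text{for each fixed }j.\tag{10}$$
Moreover, $\tilde g$ satisfies the recurrence with characteristic polynomial
$$\prod_{|C|>p}\big(z-e(\theta\omega_{r_C})\big)^p\ \prod_{|C|\leq p}\ \prod_{r\in C}\big(z-e(\theta\omega_r)\big).$$
This polynomial has degree at most $n$ and converges to $\Pi_\xi$.

Divide $\tilde g$ by $\max_{0\leq j\leq n+j_0}|\tilde g(j)|$, which is at least $1/2$. By the recurrence, the normalized sequences are bounded at each fixed $j$. Their pointwise limit is non-zero and is annihilated by $\Pi_\xi(\tau)$. By (10), it is non-negative and vanishes on $S$. So $\Pi_\xi$ is $k$-positive.

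The points $\xi$ just treated include every non-zero point of $DH_i$. Their closure also contains $0$. Indeed, Step 2 provides at least one such $\xi$, its positive multiples are again such points, and these multiples come arbitrarily close to $0$. Remark 3.1 now proves the claim.

The closure of $DH_i$ contains $DG_i=G_i$. Hence $\Pi_\xi$ is $k$-positive for every $\xi\in G_i$.

**Step 4: choice of $R_{i+1}$.** Parametrize $G_i$ as $\{(a_r\cdot x)_{r\leq n}:x\in\mathbb T^d\}$ with $a_r\in\mathbb Z^d$. The vector $a_r$ depends only on the class $C$ of $r$, and we also write it as $a_C$.

Choose $\beta\in\mathbb T^d$ with dense multiples, and put $\xi=(a_r\cdot\beta)_r$. The polynomial $\Pi_\xi$ has degree $\Phi_i\leq n<4k^2/25$. By Step 3 and Theorem 1, there is an affine subspace $\mathcal F$, with an affine basis $a_{r_0},\dots,a_{r_\rho}$, such that
$$\sum_{C:\ a_C\in\mathcal F}\min(p,|C|)\geq\tfrac{4k}5(\rho+1).\tag{11}$$
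With $\mathbf e_r$ the standard basis of $\mathbb Z^n$, define
$$R_{i+1}=R_i\cup\{\mathbf e_{r_j}-\mathbf e_{r_0}:1\leq j\leq\rho\}.$$

**Step 5: limiting relations become quantitative.** Suppose $\lambda\in\mathbb Z^n$ satisfies $\lambda\cdot\xi=0$ for all $\xi\in H_i$. We claim that
$$|\theta\,\lambda\cdot\boldsymbol\omega|_{\mathbb T}=O(\varepsilon)\quad\text{for every }\theta\in\mathcal B_{i+1}.\tag{12}$$

Otherwise some such $\theta$ has $\eta:=|\theta\,\lambda\cdot\boldsymbol\omega|_{\mathbb T}>\varepsilon$. Put $u=\lfloor1/(2\eta)\rfloor$. Then $1\leq u\leq1/\varepsilon$, so $u\theta\in\mathcal B_i$ by (7). But
$$|u\theta\,\lambda\cdot\boldsymbol\omega|_{\mathbb T}=u\eta\geq1/4 .$$
So $\lambda$ does not annihilate $\lim u\theta\boldsymbol\omega\in H_i$, a contradiction.

**Step 6: the classes in $\mathcal F$ merge.** Let $a_r\in\mathcal F$. There are integers $m_0\geq1$ and $m_1,\dots,m_\rho$ with
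$$m_0(a_r-a_{r_0})=\sum_{j=1}^\rho m_j(a_{r_j}-a_{r_0}).$$
Thus the vector
$$\lambda=m_0(\mathbf e_r-\mathbf e_{r_0})-\sum_{j=1}^{\rho}m_j(\mathbf e_{r_j}-\mathbf e_{r_0})$$
annihilates $G_i$. If $L$ is the index of $G_i$ in the closure of $H_i$, then $L\lambda$ annihilates $H_i$.

Apply (12) to $L\lambda$, and apply (7) to the vectors $\mathbf e_{r_j}-\mathbf e_{r_0}\in R_{i+1}$. Together they give
$$|Lm_0\,\theta(\omega_r-\omega_{r_0})|_{\mathbb T}=O(\varepsilon)\quad\text{for every }\theta\in\mathcal B_{i+1}.$$
So all the classes counted in (11) lie in one class at stage $i+1$. That class contributes at most $p\leq2k/5$ to $\Phi_{i+1}$, and other mergers cannot increase the sum. Therefore
$$\Phi_{i+1}\leq\Phi_i-\tfrac{4k}5(\rho+1)+\tfrac{2k}5=\Phi_i-\tfrac{2k}5(1+2\rho).$$
Since $|R_{i+1}|\leq|R_i|+\rho$, inequality (9) holds at stage $i+1$. This completes the induction and the proof. $\square$

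### 3.3. An Upper Bound from Dilated Low-Pass Sets

A union of $q$ suitably dilated low-pass sets reduces the exponent from $2k$ to at most $2k/q$. The dilations are chosen by the averaging argument used for good lattice points [19].

**Theorem 3.** *Let $N\geq2$ and $q=\lfloor(n-1)/(2k)\rfloor$. There are integers $v_1,\dots,v_q$ such that the set*
$$\Omega=\{jv_i/N \bmod 1:\ |j|\leq k,\ 1\leq i\leq q\}$$
*has at most $n$ elements and satisfies*
$$MC_k(\Omega,N)\leq3\sqrt n\,(\log_22N)^{4k}\,N^{2k/q}.\tag{13}$$
*The exponent satisfies $2k/q\leq8k^2/n$.*

*Proof.* We have $|\Omega|\leq2kq+1\leq n$ and $n\leq2k(q+1)\leq4kq$. It remains to prove (13).

Let $v$ be a uniformly random unit modulo $N$, and let $\theta\not\equiv0\pmod N$. Then $v\theta/N$ is uniform among the reduced fractions with denominator $N'=N/\gcd(\theta,N)$. With $\varphi$ denoting Euler's function,
$$\mathbb E\,\frac1{|\sin(\pi v\theta/N)|}\leq\frac{N'}{\varphi(N')}\sum_{1\leq a\leq N'/2}\frac1a\leq(\log_22N)^2 .$$
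The last step uses $N'/\varphi(N')\leq s+1\leq\log_22N$, where $s$ is the number of distinct prime factors of $N'$.

Choose $v_1,\dots,v_q$ independently and sum over $\theta$. For some choice,
$$\sum_{\theta=1}^{N-1}\ \prod_{i=1}^q\frac1{|\sin(\pi v_i\theta/N)|}\leq N(\log_22N)^{2q}.\tag{14}$$

Given $S\subset I_N$ with $|S|\leq k$, put
$$f(l)=\frac1q\sum_{i=1}^q\ \prod_{s\in S}\sin^2\frac{\pi v_i(l-s)}N .$$
This $\Omega$-polynomial vanishes on $S$ and has $\|\mathbf c\|_1\leq1$. For $l\in I_N\setminus S$, the arithmetic-geometric mean inequality and (14) give
$$f(l)\geq\prod_{s\in S}\Big(\prod_{i=1}^q\Big|\sin\frac{\pi v_i(l-s)}N\Big|\Big)^{2/q}\geq N^{-2k/q}(\log_22N)^{-4k}.$$
Apply Lemma 1(b). $\square$

### 3.4. Comparison with Lemma 2

- **A linear number of samples.** If $2k+1\leq n\leq Ck$, Theorems 2 and 3 give
$$\frac{k}{6C^2}\leq\liminf_{N\to\infty}\frac{\log MC^*(k,n,N)}{\log N}\leq\limsup_{N\to\infty}\frac{\log MC^*(k,n,N)}{\log N}\leq2k .$$
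The exponent in Lemma 2(b) is always below $1$. Lemma 2(a) gives order $k$, but only for the low-pass set.

- **The cost of a bounded exponent.** A guarantee $MC^*(k,n,N)=O(N^b)$ as $N\to\infty$ requires $n\geq k^{3/2}/\sqrt{6b}$.

- **Separated sources.** Vectors supported on multiples of an integer $\Delta\leq N$ form an instance of (1) with frequencies $\Delta\Omega$ and grid size $\lfloor N/\Delta\rfloor$. Coinciding frequencies change the normalization by a factor of at most $\sqrt n$. So for true sources at least $\Delta$ grid steps apart, the MC is still at least $c'(k,n)\lfloor N/\Delta\rfloor^\gamma$. This is consistent with [6], where $\Delta$ is proportional to $N$.

- **Sparse arrays.** Consider uncorrelated sources on a uniform grid in the sine of the angle. The signal covariance of a linear array of $P$ sensors provides (1) on the difference set of the array, which has at most $P^2$ elements. For $P^2\geq2k+1$, every geometry and aperture therefore has exponent at least $k^3/(6P^4)$. This is of order $k$ in the regime $k\asymp P^2$ for which nested arrays [10] are designed.

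### 3.5. Consequences for Specific Algorithms

The following three programs were analyzed in [6]:
$$\begin{aligned}
&\text{find }\mathbf z\geq\mathbf 0\ \text{ with }\ \|\mathbf y-\mathbf Q_\Omega\mathbf z\|_2\leq\sigma, &&(\textbf{Algo-F})\\
&\min_{\mathbf z\geq\mathbf 0}\|\mathbf z\|_1\ \text{ subject to }\ \|\mathbf y-\mathbf Q_\Omega\mathbf z\|_2\leq\sigma, &&(\textbf{Algo-}l_1)\\
&\min_{\mathbf z\geq\mathbf 0}\|\mathbf y-\mathbf Q_\Omega\mathbf z\|_2 . &&(\textbf{Algo-}l_2)
\end{aligned}$$
The lower bound applies to their actual solutions.

**Corollary 2.** *Let $0\in\Omega$ and $\sigma>0$, and let $N$ be so large that $K:=\frac12c(k,n)N^\gamma>\sqrt n$. For each of the three programs, there are $\mathbf x^\star\in\Sigma_k^+$ and noise with $\|\mathbf w\|_2\leq\sigma$ for which some solution $\mathbf x^\#$ satisfies*
$$\|\mathbf x^\#-\mathbf x^\star\|_2\geq\frac{c(k,n)}{10n}\,N^\gamma\sigma .$$

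*Proof.* Put $b=\sigma/(5n)$. By Theorem 2, there is $\mathbf h$ with at most $k$ negative entries such that $\|\mathbf h\|_2=Kb$ and $\|\mathbf Q_\Omega\mathbf h\|_2\leq b$. Write $\mathbf h=\mathbf h_+-\mathbf h_-$, with $\mathbf h_\pm$ the positive and negative parts.

For (Algo-F) and (Algo-$l_2$), take $\mathbf x^\star=\mathbf h_-$ and $\mathbf w=\mathbf Q_\Omega\mathbf h$. Then $\mathbf x^\#=\mathbf h_+$ has zero residual and error $Kb$.

For (Algo-$l_1$), note that $\mathbf h$ has a negative entry. Otherwise the zero frequency would give $\|\mathbf h\|_2\leq\sqrt n\,b$. Decrease that entry by $2\sqrt{|\Omega|}\,b$ and call the result $\mathbf h'$. Then $\mathbf r=\mathbf Q_\Omega\mathbf h'$ satisfies $\|\mathbf r\|_2\leq3\sqrt n\,b$, and its zero-frequency entry is at most $-b$.

Let $\mathbf e_0$ be the unit vector at the zero frequency. Take $\mathbf x^\star=\mathbf h'_-$ and $\mathbf w=\mathbf r+\sigma\mathbf e_0$. Then
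$$\|\mathbf w\|_2^2\leq9nb^2-2\sigma b+\sigma^2\leq\sigma^2,\qquad\mathbf y=\mathbf Q_\Omega\mathbf h'_++\sigma\mathbf e_0 .$$
So $\mathbf h'_+$ is feasible. The zero-frequency measurement forces $\|\mathbf z\|_1\geq\|\mathbf h'_+\|_1$ for every feasible $\mathbf z$. Hence $\mathbf h'_+$ is optimal, and its error is $\|\mathbf h'\|_2\geq Kb$. $\square$

## 4. CONCLUSION

We studied positive super-resolution without separation when the frequencies can be chosen freely. With $O(k)$ samples, the optimal exponent of the asymmetric modulus of continuity as $N\to\infty$ is $\Theta(k)$. In this regime, the arithmetic structure that positivity needs for identification also forces ill-conditioning of the same order of exponent as a low-pass filter, whatever the bandwidth.

Three questions remain open:

- For $n\gg k$, the optimal exponent is only located between the orders $k^3/n^2$ and $k^2/n$.
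- The constant in Theorem 2 comes from compactness, so the proof does not say how large $N$ must be before the growth is visible.
- Our lower bound concerns worst-case noise and estimates constrained only by positivity. It does not cover decoders that impose sparsity as a non-convex constraint.
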